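# THE LABEL VALUE OF SPARSELY REVEALED SAME-CLASS RELATIONS: A LOGARITHMIC-MEAN THRESHOLD AND AN EXACT EXPONENT UNDER LOW-NOISE LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labeled examples a polynomial-time learner can replace by $n$ unlabeled instances whose same-class pairs are revealed independently at rate $c/n$. The constant $c$ and the class prior $\pi$ are fixed and known, and labels are deterministic. We give an explicit exponent $\alpha\in[0,1]$ that depends only on $c$ and the two smallest class masses. For every $0<\beta<\alpha$, any supervised learner that uses $n^\beta$ examples can be run on these data, with a constant-factor loss in error and an additive $O(\ln n/n)$. We prove that this exponent is optimal in the worst case over task families, assuming that learning parity with noise (LPN) in dimension $d$ is hard at noise rate $d^{-\gamma}$ for every $\gamma\in(0,1)$. When the two smallest masses differ, $\alpha$ becomes positive as $c$ passes the reciprocal of their logarithmic mean, strictly before the rarest class percolates, and then rises continuously to one. Below this threshold, under the same assumption, an efficiently PAC-learnable family cannot be learned in polynomial time from any polynomial number of instances. Linearly many instances suffice for that family without a time limit.

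## 1 Introduction

Anonymous (2027) introduced PRIME, a method that learns a multi-class classifier from unlabeled instances, a class prior, and a random subset of the same-class pairs. Under realizability, its population minimizers recover the classes at every positive reveal rate $\rho$. Its experiments reach the regime $\rho=c/n$, in which an instance has a constant number of revealed neighbors on average. Its finite-sample bound does not cover this regime, because the bound contains a term of order $n^{-1/2}$ while the excess risk scales with $\rho$. We determine how far a guarantee for efficient learners can be extended there, for fixed $c$ and a fixed prior.

A giant component of the revealed graph is a large sample from one class. This suggests that a general reduction to supervised learning becomes possible exactly when every class has a giant component. The suggestion is false whenever the rarest class is unique. A class far above its percolation threshold leaves only small fragments outside its giant component, and a subcritical class can have larger ones. Components of a suitable logarithmic size then all belong to the rarest class, and they can be merged although no revealed path joins them.

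Merging yields $n^{\alpha-o(1)}$ labeled examples, with $\alpha$ given in (1). If $\pi_{K-1}>\pi_K$ are the two smallest class masses, then $\alpha$ is positive exactly when

$$c>c^\star=\frac{\ln\pi_{K-1}-\ln\pi_K}{\pi_{K-1}-\pi_K}.$$

Our main result is a matching lower bound. We construct a family that Gaussian elimination learns to constant error from $O(d\ln d)$ labels. Exhaustive search learns it from the revealed pairs on $O(d)$ instances, for every $c>0$. If LPN is hard at every noise rate $d^{-\gamma}$ with $\gamma\in(0,1)$, the number of instances needed in polynomial time has exponent exactly $1/\alpha$. When $\alpha=0$, no polynomial number suffices, and hardness at one such noise rate is enough for this conclusion. We also prove, with no hardness assumption, that $\alpha$ is optimal for selecting members of the rarest class from the graph alone.

Both lower bounds rest on a description of what the graph hides. Missing edges make the labels of different components dependent. We show that the posterior is nevertheless typically bounded by a polynomial multiple of a product distribution. The uncertainty in that product distribution can then be supplied by LPN noise.

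## 2 Related Work

**Pairwise and relational supervision.** Bao et al. (2018) and Hsu et al. (2019) learn classifiers from similarity information. Bao et al. (2022) use an unequal binary prior to determine class names from pairs. Nguyen et al. (2023) give identifiability and generalization guarantees for minimizers of a pairwise likelihood. Like the analysis of PRIME, these works do not determine when an arbitrary efficient supervised learner has an efficient pairwise counterpart. The co-training reduction of Blum & Mitchell (1998) uses conditionally independent views, but needs a noise-tolerant learner and an initial weak predictor. Our reduction needs neither.

**Percolation of constraints.** The closest threshold phenomenon we know is due to Ver Steeg et al. (2011). Using the cavity method for two equal clusters, they find a qualitative change in graph clustering when hard pairwise constraints percolate. They also discuss critical components of size $n^{2/3}$. The use of a giant component as a labeled set appears there. The component counts and duality that we use go back to Erdős & Rényi (1960). To our knowledge, the logarithmic-mean threshold for learning, the exponent $\alpha$, and their optimality are new. Our posterior comparison is inspired by the independent coloring of components in Edwards & Sokal (1988).

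**Computational sample complexity.** Decatur et al. (1999) and Servedio (2000) separate computational from statistical sample complexity under cryptographic assumptions. Chen et al. (2021) observe that mixtures of nested binary subspaces encode LPN, and our hard family builds on that connection. Arora & Ge (2011) show that some dependent noise patterns make LPN easy. Golowich et al. (2024) prove hardness for small batches of nearly uniform, weakly dependent noise. Our batches are entirely clean or entirely random, with probabilities dictated by the graph. The linear rerandomization and dimension padding in our reduction are standard devices; compare Pietrzak (2012).

## 3 Proposed Method

### 3.1 Problem Formulation and Observation Model

Fix $K\ge2$, a prior $\pi_1\ge\dots\ge\pi_K>0$, and $c>0$. A *task* consists of a distribution $P$ on $\mathcal X$ and a labeling $y:\mathcal X\to[K]$ with $P(y(X)=k)=\pi_k$. Write $P_k$ for the distribution of class $k$.

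Draw $X_1,\dots,X_n$ independently from $P$, and put $Y_i=y(X_i)$. The revealed graph $G$ on $[n]$ contains each same-class pair independently with probability $\rho=c/n$, and contains no other pair. The learner receives the instances, $G$, $\pi$, and $\rho$. The error of a classifier is

$$\operatorname{err}(h)=\min_{\sigma}P\big(h(X)\ne\sigma(y(X))\big),$$

where $\sigma$ ranges over permutations of $[K]$.

The law of $(Y,G)$ does not depend on the task. Given $(Y,G)$, the instances are independent with laws $P_{Y_i}$. The average revealed degree $d_+$ converges to $c\sum_k\pi_k^2$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

Put $\lambda=c\pi_K$, $\mu=c\pi_{K-1}$, and $I(x)=x-1-\ln x$. The function $I$ decreases on $(0,1]$, vanishes at $1$, and increases on $[1,\infty)$. Define

$$
\alpha=\begin{cases}
1,&\lambda>1,\\[2pt]
2/3,&\lambda=\mu=1,\\[2pt]
1-\dfrac{I(\lambda)}{\max\{I(\lambda),I(\mu)\}},&\text{otherwise.}
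\end{cases}\tag{1}
$$

If $\pi_{K-1}>\pi_K$, then

$$I(\mu)-I(\lambda)=(\pi_{K-1}-\pi_K)(c-c^\star),\qquad \frac1{\pi_{K-1}}<c^\star<\frac1{\pi_K}.$$

In that case $\alpha=0$ for $c\le c^\star$, and $\alpha$ increases continuously from $0$ to $1$ on $[c^\star,1/\pi_K]$.

### 3.2 The Pooling Reduction

Let $0<\beta<\alpha$ and $m=\lceil n^\beta\rceil$. Let $\mathcal A$ be a supervised learner that uses $m$ examples. We impose its time limit on all inputs, so that it always returns some classifier.

**Pool construction.** Every component with at least $m$ vertices is a *pool*. If $\lambda\le1<\mu$, also choose a constant $\tau$ with

$$\tau I(\mu)>1,\qquad 1-\tau I(\lambda)>\beta.\tag{2}$$

This is possible because $\beta<\alpha$. The union of all components with exactly $\lceil\tau\ln n\rceil$ vertices is one further pool, provided that it has at least $m$ vertices.

**Training.** For each ordered $K$-tuple of distinct pools, draw $m$ labels independently from $\pi$. Pair each occurrence of label $k$ with the lowest-indexed instance of the $k$th pool not yet used for this tuple. Run $\mathcal A$ on the resulting sample. Let $\mathcal H$ be the set of outputs.

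**Selection.** An *isolated edge* is a two-vertex component. Let $V(h)$ count the isolated edges whose endpoints receive different labels from $h$. Let $T_j(h)$ count those whose lower-indexed endpoint receives label $j$. With $\kappa=\frac14\min_k c\pi_k^2e^{-2c\pi_k}$, return

$$\hat h\in\arg\min\big\{V(h):h\in\mathcal H,\ T_j(h)\ge\kappa n/2\text{ for all }j\big\}.\tag{3}$$

If no candidate is feasible, return any classifier. The constraint prevents collapse, as the prior regularizer does in PRIME.

## 4 Theoretical Analysis

We begin with recovery guarantees, first without and then with a time limit. We next bound what the graph reveals about the labels, and finally turn this bound into hardness for learners that also see the instances. All proofs are in Appendix A. The constant $C_0$ depends only on $c$ and $\pi$.

### 4.1 Statistical Recovery

**Proposition 1 (Selection).** *Let $\mathcal H$ be a nonempty finite set of classifiers. It may depend on $G$, on independent randomness, and on the instances outside isolated edges. For every $c>0$, with high probability, rule (3) satisfies*

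$$\operatorname{err}(\hat h)\le C_0\left(\min_{h\in\mathcal H}\operatorname{err}(h)+\frac{\ln(n|\mathcal H|)}{n}\right).$$

Thus finite realizable classes have no statistical threshold in $c$.

### 4.2 Efficient Recovery

**Theorem 1 (Pooling).** *Let $0<\beta<\alpha$. Suppose that $\mathcal A$, given $\lceil n^\beta\rceil$ independent labeled examples from the task, has error at most $\varepsilon$ with probability at least $1-\delta$. Then, with probability at least $1-\delta-o(1)$, the pooling reduction satisfies*

$$\operatorname{err}(\hat h)\le C_0\left(\varepsilon+\frac{\ln n}{n}\right).$$

*The $o(1)$ term depends only on $c,\pi,\beta$. The reduction makes at most $n^K$ calls to $\mathcal A$. If $\lambda\ne1$, it makes $K!$ calls with high probability.*

In particular, the reduction runs in polynomial time whenever $\mathcal A$ and its output classifiers do.

### 4.3 Limits of Label Extraction

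Let $W$ be a function of $(Y,G)$ that determines $G$. A *product model* assigns to each value of $W$ a distribution $\nu_W$ on labelings of the following form. Independently, each component $C$ receives label $K$ with probability $w_C$, and otherwise receives a specified label $k_C<K$. We require $k_C=K-1$ whenever $w_C>0$.

Given $b>0$, call $C$ *exposed* if $w_C>\exp(-|C|/n^b)$. Call a labeling $\xi\in[K]^n$ *typical* if

1. $\Pr(Y=\xi\mid W)\le n^5\nu_W(\xi)$, and
2. at most $n^b$ vertices in exposed components have label $K$ under $\xi$.

**Proposition 2 (Posterior domination).** *For every $b>\alpha$, there are a variable $W$ and a product model for which $Y$ is typical with high probability.*

**Theorem 2 (Unconditional extraction bound).** *Let $\beta>\alpha$ and $0\le\theta<\beta-\alpha$. Consider any rule, with unlimited running time, that maps $G$ to a list of at most $\exp(n^\theta)$ vertex sets, each of size at least $n^\beta$. The probability that some listed set lies entirely in class $K$ tends to zero.*

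### 4.4 Computational Lower Bound

Theorem 2 does not cover learners that inspect the instances or tolerate mislabeled examples. For these we construct a hard family.

Let $\ell=\lceil\ln^2d\rceil$. An instance is either one of $K-2$ special symbols $\ast_1,\dots,\ast_{K-2}$ or a pair $(A,v)\in\mathbb F_2^{\ell\times d}\times\mathbb F_2^\ell$. For $s\in\mathbb F_2^d$, define

$$y_s(\ast_k)=k,\qquad y_s(A,v)=\begin{cases}K,&As=v,\\K-1,&As\ne v.\end{cases}$$

The *subspace task* with parameter $s$ gives class $k$ mass $\pi_k$, spread uniformly over $y_s^{-1}(k)$. A learner is *efficient* if it runs in time polynomial in $d$ and $n$ and outputs a circuit. The circuit need not have the form $y_s$.

**Proposition 3 (Supervised learnability).** *There is a polynomial-time algorithm with the following guarantee for every $s$ and every instance distribution. From $m>d$ independent examples labeled by $y_s$, it achieves, with probability at least $1-\delta$, error at most*

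$$\frac{d\ln(m+1)+\ln(1/\delta)}{m-d}.$$

**Assumption LPN($\gamma$).** Let $s'$ be uniform in $\mathbb F_2^D$. An LPN sample is $(a,\langle a,s'\rangle+e)$, where $a$ is uniform and $e\sim\mathrm{Bern}(D^{-\gamma})$ is independent. No polynomial-size circuit family distinguishes polynomially many such samples from uniform samples with inverse-polynomial advantage for infinitely many $D$.

Noise of order $D^{-1/2}$ is the regime of Alekhnovich (2003). Brakerski et al. (2018) use noise of order $\ln^2D/D$, which is lower than every rate needed here.

**Theorem 3 (Lower bound).** *Let $0\le\gamma'<\gamma<1$, and assume LPN($\gamma$). Let $n=n(d)\to\infty$ be polynomially bounded, with $n^\alpha\le d^{\gamma'}$ for large $d$. For every efficient learner and every constant $\varepsilon>0$, on the subspace task with uniformly random $s$,*

$$\Pr\big(\operatorname{err}(h)\le\pi_K-\varepsilon\big)\longrightarrow0.$$

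Error $\pi_K$ is achieved without any data, by merging the last two classes.

**Corollary 1 (Exact exponent).** *Fix a target error in $(0,\pi_K)$, to be achieved with probability at least $2/3$ on every subspace task for all large $d$.*

1. *Without a time limit, $n=O(d)$ instances suffice for every $c>0$.*
2. *If $\alpha>0$, an efficient learner succeeds with $n=\lceil d^q\rceil$ for every $q>1/\alpha$. If LPN($\gamma$) holds for all $\gamma\in(0,1)$, none succeeds for any $0<q<1/\alpha$.*
3. *If $\alpha=0$ and LPN($\gamma$) holds for some $\gamma\in(0,1)$, no efficient learner succeeds with $n=\lceil d^q\rceil$ for any $q>0$.*

The one-hot encodings of the functions $y_s$ satisfy the assumptions of PRIME's population recovery theorem. Theorem 3 therefore limits every efficient implementation of that guarantee, whatever its architecture, regularizer, or pair sampler.

## 5 Examples

**An imbalanced binary prior.** For $\pi=(0.9,0.1)$, the threshold is $c^\star\approx2.75$, while the rare class percolates at $c=10$. Table 1 evaluates (1). For each $c<10$, every component of the rare class has size $O(\ln n)$ with high probability.

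*Table 1: Exponents for $\pi=(0.9,0.1)$.*

| $c$ | 2.5 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Label exponent $\alpha$ | 0 | 0.287 | 0.760 | 0.903 | 1 |
| Instance exponent $1/\alpha$ | $\infty$ | 3.49 | 1.32 | 1.11 | 1 |

**A long-tailed prior.** For the long-tailed MNIST prior of Anonymous (2027), $c^\star$ corresponds to $d_+\approx5.6$, and the rarest class percolates at $d_+\approx6.3$. These are asymptotic worst-case thresholds for that prior. They do not predict accuracy on images.

**The uniform prior.** Here the intermediate phase shrinks to a point. The exponent is $0$, $2/3$, or $1$ according as the limiting degree is below, equal to, or above one.

## 6 Conclusion

For a fixed prior and reveal rate $c/n$, and under low-noise LPN, the revealed pairs on $n$ instances replace $n^{\alpha+o(1)}$ labels for efficient learners in the worst case. When the rarest class is unique, the logarithmic mean of the two smallest masses determines where this exponent becomes positive. We have not determined the subpolynomial factors, or the behavior when $K$ grows with $n$.

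## A Proofs and Auxiliary Derivations

### A.1 Random-Graph Facts

Consider the binomial random graph $G(N,\rho)$, where $\rho=c/n$ and $N\rho\to x>0$. We use three classical facts (Erdős & Rényi, 1960; Janson et al., 2000, Chapter 5).

- **(F1)** If $x<1$, the largest component has $(1+o_P(1))\ln N/I(x)$ vertices.
- **(F2)** If $x>1$, the largest component has $(\zeta+o_P(1))N$ vertices, where $\zeta\in(0,1)$ solves $1-\zeta=e^{-x\zeta}$. The second largest has $(1+o_P(1))\ln N/I(x)$ vertices. The dual parameter $x'=x(1-\zeta)$ satisfies $x'<1$ and $I(x')=I(x)$.
- **(F3)** If $N\rho=1+O(N^{-1/3})$, the ratio of the largest component size to $N^{2/3}$ is bounded in probability, and so is its reciprocal.

If the component of a vertex has more than $T$ vertices, the first $T$ steps of its exploration discover at least $T$ new vertices. For $N\rho<1$, Chernoff's inequality therefore gives

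$$\Pr(\text{a given vertex has component size}>T)\le\Pr\big(\mathrm{Bin}(TN,\rho)\ge T\big)\le e^{-TI(N\rho)}.\tag{4}$$

Given $Y$, the revealed graph is a disjoint union of independent graphs $G(n_k,\rho)$, where $n_k$ is the size of class $k$. By Chebyshev's inequality, with high probability,

$$|n_k-n\pi_k|\le\sqrt n\,(\ln n)^{1/4}\quad\text{for all }k.\tag{5}$$

The facts above apply along every sequence of class sizes satisfying (5), and hence uniformly over such sizes.

**Lemma 1 (Tree components).** *Let $\Lambda_t$ count the tree components of size $t$ in $G(N,\rho)$. Then $\Lambda_2/n\to x^2e^{-2x}/(2c)$ in probability. If $t=\lceil\tau\ln n\rceil$, with $\tau>0$ and $\tau I(x)<1$, then $\Lambda_t=n^{1-\tau I(x)+o_P(1)}$.*

*Proof.* For $t=O(\ln n)$, Cayley's formula gives

$$\mathbb E\Lambda_t=\binom Nt t^{t-2}\rho^{t-1}(1-\rho)^{t(N-t)+\binom t2-t+1}=(1+o(1))\frac{t^{t-2}}{\rho\,t!}\big(N\rho\,e^{-N\rho}\big)^t.$$

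This has the claimed size in both cases, by direct evaluation and by Stirling's formula respectively. In particular, it tends to infinity. The events that two disjoint $t$-sets are tree components share only the requirement that the $t^2$ edges between them be absent. Hence

$$\mathbb E[\Lambda_t(\Lambda_t-1)]\le(1-\rho)^{-t^2}(\mathbb E\Lambda_t)^2=(1+o(1))(\mathbb E\Lambda_t)^2.$$

Chebyshev's inequality gives $\Lambda_t/\mathbb E\Lambda_t\to1$ in probability. □

### A.2 Proof of Proposition 1

By Lemma 1, with high probability every class has at least $\kappa n$ isolated edges. Condition on such a pair $(Y,G)$ and on $\mathcal H$. The instances on isolated edges remain independent with their class-conditional laws.

For fixed $h$, each of $V(h),T_1(h),\dots,T_K(h)$ is a sum of independent indicators. Denote the means by $\bar V(h)$ and $\bar T_j(h)$. For any such sum $S$, Bernstein's inequality gives

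$$\Pr\big(|S-\mathbb ES|>\tfrac14\mathbb ES+3z\big)\le2e^{-z}.$$

Put $u=3\ln(n|\mathcal H|)$. With probability at least $1-2(K+1)/n$, all these sums, for all $h\in\mathcal H$, satisfy

$$\tfrac34\mathbb ES-u\le S\le\tfrac54\mathbb ES+u.\tag{6}$$

Let $h^\star$ have the least error $\varepsilon^\star$ in $\mathcal H$. We may assume that $\varepsilon^\star+u/n$ is below a sufficiently small constant, since otherwise the claim follows by enlarging $C_0$.

After the best permutation, $h^\star$ has error at most $\varepsilon^\star/\pi_K$ on each class. Therefore

$$\bar T_j(h^\star)\ge\kappa n(1-\varepsilon^\star/\pi_K),\qquad \bar V(h^\star)\le n\varepsilon^\star/\pi_K.$$

By (6), $h^\star$ is feasible in (3). Thus $V(\hat h)\le V(h^\star)$, and (6) gives $\bar V(\hat h)=O(n\varepsilon^\star+u)$.

Let $j(k)$ be a most likely output of $\hat h$ under $P_k$, and put $e_k=P_k(\hat h\ne j(k))$. Two independent instances of class $k$ receive different outputs with probability $1-\sum_jP_k(\hat h=j)^2\ge e_k$. Hence

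$$\sum_ke_k\le\frac{\bar V(\hat h)}{\kappa n}=O(\varepsilon^\star+u/n).$$

If a label $j$ were missing from the range of $k\mapsto j(k)$, then

$$T_j(\hat h)\le\tfrac54n\sum_ke_k+u<\kappa n/2,$$

contrary to feasibility. The map is therefore a permutation, and $\operatorname{err}(\hat h)\le\sum_k\pi_ke_k$. □

### A.3 Proof of Theorem 1

We first show that, with high probability, every class contains a pool.

If $\lambda>1$, this follows from (F2). If $\lambda=\mu=1$, every class is critical or supercritical, and the claim follows from (F2), (F3), and $\beta<2/3$.

In the remaining case, $\alpha>0$ forces $\lambda\le1<\mu$. Put $t=\lceil\tau\ln n\rceil$. For $k<K$, we have $c\pi_k\ge\mu$ and so $I(c\pi_k)\ge I(\mu)>1/\tau$. By (F2), class $k$ has one component of linear size, and its other components have fewer than $t$ vertices. Thus every component of size $t$ lies in class $K$. By Lemma 1 and (2), there are at least $m$ such components. Their union is the required pool.

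Condition on a pair $(Y,G)$ for which every class contains a pool. Choose a tuple whose $k$th pool lies in class $k$ for every $k$. The instances in that pool are independent with law $P_k$. The sample formed from this tuple therefore consists of $m$ independent labeled examples from the task. With probability at least $1-\delta$, the set $\mathcal H$ contains a classifier with error at most $\varepsilon$.

For large $n$, the pools are disjoint and contain no isolated edge. Proposition 1 applies with $|\mathcal H|\le n^K$ and gives the error bound. If $\lambda\ne1$, (F1) and (F2) show that there are exactly $K$ pools with high probability. □

### A.4 Comparison with Independent Component Labels

Let $U$ have $M=N_0+N_1$ vertices, where $N_0,N_1\ge1$, and let $0<\rho<1$. Choose a uniformly random $N_1$-subset $Z\subset U$. Form a graph $\Gamma$ by including each pair within $Z$ or within $U\setminus Z$ independently with probability $\rho$. Let $Q$ be the law of $(Z,\Gamma)$. Put

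$$\bar\rho=-\ln(1-\rho),\qquad r=\frac{N_1}{N_0}e^{-\bar\rho(N_1-N_0)}.$$

Let $\nu_\Gamma$ be the law of a random union of components that includes each component $C$ independently with probability $r^{|C|}/(1+r^{|C|})$.

**Lemma 2 (Decoupling).** *With $z_+=\max\{z,0\}$,*

$$\mathbb E_Q\left[\frac{Q(Z\mid\Gamma)}{\nu_\Gamma(Z)}\right]\le(M+1)^2\exp\big(M(\bar\rho M-2)_+^2\big).$$

*Proof.* Let $A_j(\Gamma)$ count the $j$-subsets of $U$ that are unions of components. Put

$$p_j=\binom j2+\binom{M-j}2,\qquad \omega(\Gamma)=\Big(\frac\rho{1-\rho}\Big)^{|E(\Gamma)|}.$$

The reveal process for a fixed $j$-subset produces $\Gamma$ with probability $\omega(\Gamma)e^{-\bar\rho p_j}$ if that subset is a union of components of $\Gamma$, and with probability zero otherwise. Consequently,

$$\sum_\Gamma\omega(\Gamma)A_j(\Gamma)=\binom Mj e^{\bar\rho p_j},\qquad Q(\Gamma)=\frac{A_{N_1}(\Gamma)\,\omega(\Gamma)\,e^{-\bar\rho p_{N_1}}}{\binom M{N_1}}.$$

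On the support of $Q$,

$$Q(Z\mid\Gamma)=\frac1{A_{N_1}(\Gamma)},\qquad\nu_\Gamma(Z)=\frac{r^{N_1}}{\sum_jA_j(\Gamma)r^j}.$$

Substituting, and extending the sum over $\Gamma$ to all graphs, gives

$$\mathbb E_Q\left[\frac{Q(Z\mid\Gamma)}{\nu_\Gamma(Z)}\right]\le\sum_{j=0}^M\frac{\binom Mj}{\binom M{N_1}}\,r^{j-N_1}e^{\bar\rho(p_j-p_{N_1})}.$$

We have $p_j-p_{N_1}=(j-N_1)(N_1-N_0)+(j-N_1)^2$. Thus the $j$th term equals

$$\frac{f(j)}{f(N_1)}\,e^{\bar\rho(j-N_1)^2},$$

where $f$ is the mass function of $\mathrm{Bin}(M,N_1/M)$. Since $N_1$ is a mode, $f(N_1)\ge1/(M+1)$.

Kullback's refinement of Pinsker's inequality states that $D_{\mathrm{KL}}\ge\Delta^2/2+\Delta^4/36$ for distributions at $L_1$ distance $\Delta$ (see Fedotov et al., 2003). With $x=(j-N_1)/M$, it gives

$$f(j)\le\exp\Big(-M\,D_{\mathrm{KL}}\big(\mathrm{Bern}(j/M)\,\|\,\mathrm{Bern}(N_1/M)\big)\Big)\le\exp\big(-2Mx^2-\tfrac49Mx^4\big).$$

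Each of the $M+1$ terms is therefore at most

$$(M+1)\exp\Big(M\big[(\bar\rho M-2)x^2-\tfrac49x^4\big]\Big)\le(M+1)\exp\big(\tfrac9{16}M(\bar\rho M-2)_+^2\big).\qquad\square$$

### A.5 Proof of Proposition 2

If $\alpha=1$, take $W=(Y,G)$ and let $\nu_W$ be the point mass at $Y$. Both conditions hold because $n^b\ge n$. Assume from now on that $\alpha<1$, so that either $\lambda<1$ or $\lambda=\mu=1$.

**Side information.** Let $U$ consist of the vertices of classes $K-1$ and $K$. If $\mu>1$, remove from $U$ the largest component of class $K-1$, breaking ties by least vertex. Let $Z$ be class $K$, and put $N_1=|Z|$, $N_0=|U|-N_1$, $M=|U|$, and $\Gamma=G[U]$.

Let $W_0$ record $U$, $N_0$, $N_1$, and all labels and edges outside $U$. Put $W=(W_0,\Gamma)$. No edge leaves $U$, so $W$ determines $G$.

The product model keeps the known labels outside $U$. For $C\subset U$, it uses $k_C=K-1$ and $w_C=r^{|C|}/(1+r^{|C|})$, with $r$ as in Appendix A.4. On the event $N_0N_1=0$, which has probability $o(1)$, choose any product model.

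Let $\mu'=\mu$ if $\mu\le1$, and let $\mu'$ be its dual parameter otherwise. Then $\mu'\le1$ and $I(\mu')=I(\mu)$. By (5) and (F2), we may restrict to values of $W_0$, of total probability $1-o(1)$, for which (5) holds, any removed component has linear size, and

$$\bar\rho N_1=\lambda+o(1),\qquad\bar\rho N_0=\mu'+o(1).$$

If $\lambda<1$, then $\bar\rho M<2$ for large $n$. If $\lambda=\mu=1$, then (5) gives

$$\bar\rho N_i=1+O\big(n^{-1/2}(\ln n)^{1/4}\big),\qquad i=0,1.\tag{7}$$

In both cases, $M(\bar\rho M-2)_+^2\le\ln n$ for large $n$.

**Condition 1.** The value of $W_0$ fixes all class sizes. Given $W_0$, every compatible pair $(Z,\Gamma)$ therefore has probability proportional to $\omega(\Gamma)$. Its law is $Q(\cdot\mid\mathcal E)$, where $\mathcal E$ is the event that the removed component is the largest in class $K-1$ under the tie-breaking rule. If nothing was removed, $\mathcal E$ is the sure event. Otherwise $\mu'<1$, and (F1) gives $Q(\mathcal E)=1-o(1)$.

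The expectation in Lemma 2 is at most $n(n+1)^2$. Two applications of Markov's inequality show that, with $Q$-probability $1-o(1)$,

$$Q(Z\mid\Gamma)\le n^4\nu_\Gamma(Z)\qquad\text{and}\qquad Q(\mathcal E\mid\Gamma)\ge\tfrac12.$$

These inequalities also hold with probability $1-o(1)$ under $Q(\cdot\mid\mathcal E)$. When they hold, the posterior probability of the true labeling is

$$\frac{Q(Z\mid\Gamma)}{Q(\mathcal E\mid\Gamma)}\le2n^4\nu_\Gamma(Z)\le n^5\nu_W(Y).$$

**Condition 2.** A component $C\subset U$ of size $t$ satisfies $w_C\le\exp(-1/(1+r^t))$. Hence it is not exposed if

$$t(1+r^t)\le n^b.\tag{8}$$

The definition of $r$ gives $\ln r=I(\bar\rho N_0)-I(\bar\rho N_1)$.

Suppose that $\lambda<1$. Put $J=\max\{I(\lambda),I(\mu)\}$ and $T=\lfloor\ln n/J\rfloor$. Then

$$\ln r=I(\mu)-I(\lambda)+o(1)\le\alpha J+o(1).$$

For $t\le T$, the left side of (8) is at most $n^{\alpha+o(1)}$, so (8) holds. By (4), given class sizes satisfying (5), the expected number of class-$K$ vertices in components larger than $T$ is at most

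$$n\,e^{-T(I(\lambda)-o(1))}=n^{\alpha+o(1)}.$$

By Markov's inequality, this number is at most $n^b$ with high probability.

Suppose that $\lambda=\mu=1$. Since $I(x)=O((x-1)^2)$ near $1$, (7) gives $|\ln r|=O(\sqrt{\ln n}/n)$. By (F3), with high probability every class-$K$ component has size $t\le n^{2/3}\ln n$. For these sizes $r^t\le2$, and (8) holds because $b>2/3$. No class-$K$ component is then exposed. □

### A.6 Proof of Theorem 2

It suffices to consider deterministic rules. Apply Proposition 2 with $\alpha<b<\beta-\theta$, and fix $W$. This fixes the list.

Suppose that some typical labeling gives label $K$ to all of a listed set $S$. By Condition 2, at least $n^\beta-n^b$ vertices of $S$ lie in components that are not exposed. Therefore

$$\nu_W(S\text{ lies in class }K)=\prod_{C:\,C\cap S\ne\emptyset}w_C\le\exp\big(1-n^{\beta-b}\big).$$

By Condition 1 and a union bound, the success probability is at most

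$$\Pr(Y\text{ is not typical})+n^5\exp\big(n^\theta+1-n^{\beta-b}\big)=o(1).\qquad\square$$

### A.7 Proof of Proposition 3

We use the standard closure algorithm (Helmbold et al., 1992) and the compression argument of Littlestone & Warmuth (1986).

Let $L$ be the span of the rows of $(A\mid v)$ over all examples with label $K$. Predict $K$ on a matrix instance if all its rows lie in $L$, and predict $K-1$ otherwise. Label the special symbols correctly.

Since $L\subseteq\{(a,\langle a,s\rangle):a\in\mathbb F_2^d\}$, this classifier agrees with the sample, and it is determined by at most $d$ examples. There are at most $(m+1)^d$ index sets of size at most $d$. For each, the probability that its classifier has error above $\varepsilon$ but agrees with all remaining examples is at most $e^{-\varepsilon(m-d)}$. A union bound proves the claim. □

### A.8 Proof of Theorem 3

Suppose that an efficient learner achieves error at most $\pi_K-\varepsilon$ with probability at least a constant $\delta>0$, for infinitely many $d$. Call this event *success*. We impose the learner's time limit on all inputs and construct an LPN distinguisher.

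Since $n$ is polynomially bounded, there is a constant $b>\alpha$ with $n^b\le d^{(\gamma+\gamma')/2}$ for large $d$. Put $D=\lceil d/2\rceil$ and $\eta=D^{-\gamma}$. For large $d$,

$$\ell n^b\le d-D,\qquad2\eta\ell n^b\le1,\qquad\ell\eta=o(1).\tag{9}$$

**Step 1: Fixing the graph.** Let $\phi(\xi,G)$ be the success probability when $s$ is uniform and the instances are drawn independently from the classes specified by $\xi$. The pair $(Y,G)$ is independent of $s$, so $\mathbb E\phi(Y,G)\ge\delta$. By Proposition 2, some value of $W$ satisfies

$$\sum_{\xi\text{ typical}}\Pr(Y=\xi\mid W)\,\phi(\xi,G)\ge\delta/2.$$

Condition 1 then gives

$$\sum_{\xi\text{ satisfying Condition 2}}\nu_W(\xi)\,\phi(\xi,G)\ge\frac{\delta}{2n^5}.\tag{10}$$

We hardwire this graph and its product model into the distinguisher.

**Step 2: Obtaining exact equations.** The distinguisher receives samples $(a',v')\in\mathbb F_2^D\times\mathbb F_2$. It draws a uniform invertible matrix $B\in\mathbb F_2^{d\times d}$ and a uniform vector $u\in\mathbb F_2^{d-D}$. Using a fresh uniform $a''\in\mathbb F_2^{d-D}$ each time, it lifts every sample to

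$$\big(B^\top(a',a''),\ v'+\langle a'',u\rangle\big).$$

Suppose that the input is LPN with secret $s'$. Then $s=B^{-1}(s',u)$ is uniform and independent of $B$. Given $(s,B)$, the lifted samples are independent LPN samples with secret $s$ and noise rate $\eta$.

The last $d-D$ rows of $B$, paired with the entries of $u$, are exact linear equations for $s$. These rows are uniform subject to linear independence. Their law is thus within total variation distance $2^{-D}$ of independent uniform rows.

If the input is uniform, the lifted samples are uniform and independent of $(B,u)$. The remaining steps use only the lifted samples and the $d-D$ equations.

**Step 3: Generating the instances.** A component with $k_C\le K-2$ has $w_C=0$ and receives copies of $\ast_{k_C}$. For every other component $C$, we generate $R=\ell|C|$ rows and cut them into $|C|$ instances.

*If $C$ is exposed,* toss a coin with heads probability $w_C$. On heads, use $R$ unused exact equations. On tails, use uniform rows. Reject if the components with heads contain more than $n^b$ vertices in total. By (9), there are enough equations whenever we do not reject.

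*If $C$ is not exposed,* put $p=(1-\eta)^R$. By (9),

$$p\ge e^{-2\eta\ell|C|}\ge e^{-|C|/n^b}\ge w_C.$$

With probability $1-w_C/p$, use uniform rows. Otherwise, stack $R$ fresh lifted samples and multiply them on the left by a fresh uniform invertible matrix $F\in\mathbb F_2^{R\times R}$.

On LPN input, this product is $(FA,\,FAs+Fe)$, where $A$ is uniform and $e$ is the noise vector. The matrix $FA$ is uniform and independent of $(F,e)$. The vector $Fe$ is zero with probability $p$, and is otherwise uniform among nonzero vectors. Hence, with probability exactly $(w_C/p)\,p=w_C$, we use a noiseless batch, and the component receives independent instances from $P_K$.

In every other case, including tails on an exposed component, the coefficient matrix is uniform. The residual vector $v-As$ is independent of it and is either uniform or uniform among nonzero vectors. With probability at least $1-|C|2^{-\ell}$, all its blocks of length $\ell$ are nonzero. Conditional on this event, the instances are independent with law $P_{K-1}$.

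Compare this simulation with the ideal experiment that draws $s$ uniformly, draws $\xi\sim\nu_W$, rejects if Condition 2 fails, and otherwise draws the instances from their classes. Different components use different rows and independent coins. The two joint laws of $s$ and the output are therefore within total variation distance

$$2^{-D}+n2^{-\ell}=d^{-\omega(1)}.$$

Implementing the random choices to exponentially small error preserves this bound. Run the learner on the simulated data to obtain $h$. By (10), on LPN input it succeeds with probability at least $\delta/(3n^5)$.

**Step 4: Testing the classifier.** If $h$ succeeds, let $\sigma$ attain its error and put $j=\sigma(K)$. Since $\pi_{K-1}\ge\pi_K$,

$$\pi_K-\varepsilon\ge\pi_KP_K(h\ne j)+\pi_{K-1}P_{K-1}(h=j)\ge\pi_K\big(1-P_K(h=j)+P_{K-1}(h=j)\big).$$

Thus $P_K(h=j)-P_{K-1}(h=j)\ge\varepsilon$.

Form $d$ test instances, each from $\ell$ fresh lifted samples, and $d$ further test instances from uniform rows. Accept if the frequency of some output of $h$ differs between the two groups by more than $\varepsilon/2$.

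On LPN input, given $s$ and $h$, the two test distributions are within total variation distances $\ell\eta$ and $2^{-\ell}$ of $P_K$ and $P_{K-1}$, respectively. By (9) and Hoeffding's inequality, a successful $h$ is accepted with probability $1-o(1)$. The overall acceptance probability is at least $\delta/(4n^5)$.

On uniform input, both test groups are uniform and independent of $h$. Hoeffding's inequality bounds the acceptance probability by $2Ke^{-d\varepsilon^2/8}$.

The distinguisher has polynomial size and inverse-polynomial advantage for infinitely many $D$. This contradicts LPN($\gamma$). □

### A.9 Proof of Corollary 1

For part 1, apply Proposition 1 to $\mathcal H=\{y_s:s\in\mathbb F_2^d\}$.

For part 2, suppose first that $q>1/\alpha$, and choose $\beta\in(1/q,\alpha)$. Since $n^\beta\ge d^{q\beta}$ and $q\beta>1$, Proposition 3 with $\delta=1/d$ gives supervised error $o(1)$ with high probability. Theorem 1 transfers this guarantee to the revealed pairs. If $q<1/\alpha$, choose $q\alpha<\gamma'<\gamma<1$ and apply Theorem 3.

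For part 3, we have $n^\alpha=1$, so Theorem 3 applies with $\gamma'=0$. □
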